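\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vis}{vis}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Id}{\mathbb{I}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Nonlocality thresholds for random induced states of many qubits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\rho$ be the state of $k$ qubits, held by $k$ different observers, that is obtained by tracing out $\C^s$ from a random pure state. We show that Bell nonlocality of $\rho$ has a sharp threshold at
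\[ s_0=\frac{(5/2)^k}{k\log k}. \]
For fixed $\e>0$, with probability tending to one as $k\to\infty$, the state violates a Bell inequality with projective measurements if $s\le(1-\e)s_0$, and has a local hidden variable model for all POVMs if $s\ge(1+\e)s_0$. Consequently, in a random pure state of $N$ qubits, groups of $k$ qubits become nonlocal at $k\sim N\log_52\approx0.43N$. From there up to $N/2-O(1)$ they are nonlocal although all their partial transposes are positive. In every fixed local dimension we identify the exponential rate of the threshold with the value of a one-particle optimization problem.
\end{abstract}

\maketitle

\section{Introduction}

Prepare $N$ qubits in a uniformly distributed pure state and hand $k$ of them to $k$ distant observers. \emph{Can they violate a Bell inequality?}

The observers share a random induced state, with an environment of dimension $s=2^{N-k}$. Aubrun, Szarek and Ye \cite{ASY} showed that the entanglement of random induced states disappears at a sharp threshold in $s$, which they located up to logarithms for a fixed number of large particles. For many qubits they proved that entanglement is typical at least when $2^k\le s\le4.5^k$. An entangled state, however, may still admit a local hidden variable model \cite{We,Ba}. To find where the measurement statistics themselves become classical, one has to control all Bell inequalities, with any number of settings and outcomes.

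Earlier results on random states concern particular inequalities or small systems. Random constructions give large violations for three large particles \cite{PG,BV}. Drumond and Oliveira \cite{DO} proved that random pure states of many particles violate the full-correlation inequalities with two settings only weakly, if at all. There are numerical studies for few qubits \cite{dR}. We know of no earlier determination of even the exponential rate of the threshold for many qubits.

In this paper we show that the threshold is sharp and asymptotic to $(5/2)^k/(k\log k)$, both for projective measurements and for general ones. This locates the critical size of a group of observers to within one qubit. It also shows that the multipartite form of Peres's conjecture \cite{Pe}, which says that states with positive partial transposes are local, fails \emph{typically}. Counterexamples were constructed by V\'ertesi and Brunner \cite{VB,VB2}. We find that in a random state of many qubits, with high probability, every group containing between $44\%$ and $49\%$ of the qubits is a counterexample. Another consequence is that, for projective measurements, the nonlocality of a random pure state survives at visibilities exponentially smaller than that of the GHZ state.

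The exponential rate is obtained by a duality argument which works in any local dimension. It uses nets on tensor powers as in \cite{AS}, and a Bell functional built from the coefficients of the state itself as in \cite{Zu,BV}. The exact asymptotics need more. We associate to the state a Gaussian field on a product of $k$ Bloch spheres and use its peaks as hidden variables. When the peaks are numerous, the errors of this model can be corrected exactly. When they are scarce, we construct a Bell inequality that penalizes each of them.

Section \ref{s:not} contains the background, the statements and an outline. Section \ref{s:red} reduces the main theorem to a Gaussian statement, whose two halves are proved in Sections \ref{s:loc} and \ref{s:bell}. Section \ref{s:qudit} treats qudits and small environments, and Section \ref{s:misc} collects consequences and remarks. Two lemmas about a single qubit are proved in the appendices.

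\section{Notation, background and the main results}\label{s:not}

Logarithms are natural and limits are taken as $k\to\infty$. ``With high probability'' means with probability tending to $1$. The constants $C,c>0$ may change from line to line and may depend on fixed parameters such as $\e$ and $d$. Integrals over $S^2$ and over $\Omega=(S^2)^k$ refer to the uniform probability measure. We write $|\cdot|$ for Euclidean norms, including those of tensors. For a matrix, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and for a random variable $\|\cdot\|_p$ is the $L^p$ norm.

\subsection{Facts from Gaussian analysis}
Let $Y$ be a smooth function of a standard Gaussian vector $g$, all of whose derivatives have moments of all orders, and let $p\ge2$. The component of $Y$ in the $j$th Wiener chaos is $Y_j=\frac1{j!}\langle\E\nabla^jY,{:}g^{\otimes j}{:}\rangle$. By hypercontractivity \cite{Ja},
\begin{equation}\label{hyp}
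\|Y_j\|_p\le p^{j/2}\|Y_j\|_2=p^{j/2}\,|\E\nabla^jY|/\sqrt{j!}.
\end{equation}
Put $Y_{<D}=\sum_{j<D}Y_j$. The Maurey--Pisier inequality \cite{Pi} gives $\|\,|V|\,\|_p\le C\sqrt p\,\|\,|\nabla V|\,\|_p$ for centered $V$ with values in a Euclidean space. Iterating it, as in \cite{AW}, yields
\begin{equation}\label{poinc}
\|Y-Y_{<D}\|_p\le(C\sqrt p)^D\,\big\|\,|\nabla^DY|\,\big\|_p.
\end{equation}
Maxima over nets will be estimated by $\|\max_{i\le L}|Y^{(i)}|\,\|_p\le L^{1/p}\max_i\|Y^{(i)}\|_p$.

\subsection{Bell locality}
A POVM is a finite family $M=(M_a)$ of positive operators with sum $\Id$. A \emph{rule} $r$ assigns to each POVM under consideration a probability distribution $r(\cdot|M)$ on its outcomes. A \emph{behavior} is a real array $B(a_1,\dots,a_k|M^1,\dots,M^k)$. We write $B\succeq0$ if the restriction of $B$ to any finite list of POVMs is a nonnegative combination of products of rules $\prod_ir_i(a_i|M^i)$.

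The behavior of a self-adjoint operator $\rho$ on $(\C^d)^{\otimes k}$ is $\tr(\rho\,M^1_{a_1}\otimes\dots\otimes M^k_{a_k})$. Put $n=d^k$ and denote the behavior of $\Id/n$ by $\one$. A state is \emph{local} if its behavior is $\succeq0$. Its \emph{critical visibility} is
\[ \vis(\rho)=\max\{t\in[0,1]:\ t\rho+(1-t)\Id/n\text{ is local}\}. \]
Both notions have a variant in which only projective measurements are allowed. In either variant the local states form a closed convex set containing the fully separable states.

\subsection{Random induced states}
Let $\mu_{n,s}$ be the law of the partial trace over $\C^s$ of a uniform pure state on $\C^n\otimes\C^s$. It is also the law of $W/\tr W$, where $W=\sum_{j\le s}|z_j\rangle\langle z_j|$ and the $z_j$ are independent standard complex Gaussian vectors. For self-adjoint $H$, Bernstein's inequality gives
\begin{equation}\label{bern}
\P\big(|\tr (W-s\Id)H|>C(\sqrt{sy}+y)\|H\|_2\big)\le2e^{-y}.
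\end{equation}
Let $G$ be the standard Gaussian vector in the space of traceless self-adjoint $n\times n$ matrices. We use the following results of Aubrun, Szarek and Ye.

\begin{proposition}[{\cite[Propositions 3.1 and 3.3]{ASY}}]\label{p:asy}
Let $K$ be a closed convex set of states containing the Hilbert--Schmidt ball of radius $r_0$ about $\Id/n$. Let $\|\cdot\|_K$ be the gauge of $K-\Id/n$, and let $\rho$ have law $\mu_{n,s}$.
\begin{enumerate}
\item[(i)] As $n,s/n\to\infty$, uniformly in $K$, we have $\E\|\rho-\Id/n\|_K\sim\E\|G\|_K/(n\sqrt s)$.
\item[(ii)] If $s\ge n$, then $\|\rho-\Id/n\|_K$ differs from its median by at least $y$ with probability at most $Ce^{-cs}+C\exp(-cn^2sr_0^2y^2)$.
\end{enumerate}
\end{proposition}

For $k$ qubits, the ball of radius $r_0=6^{-k/2}$ consists of fully separable states \cite{GB}.

\subsection{Threshold for nonlocality vs locality}

\begin{theorem}\label{t:main}
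Let $\rho$ be a state of $k$ qubits with law $\mu_{2^k,s}$, let $s_0=(5/2)^k/(k\log k)$ and fix $\e\in(0,1)$. The following hold with high probability, uniformly in $s$.
\begin{enumerate}
\item[(i)] If $s\le(1-\e)s_0$, then $\rho$ is nonlocal, already for projective measurements.
\item[(ii)] If $s\ge(1+\e)s_0$, then $\rho$ is local for all POVMs.
\end{enumerate}
If $s\ge k2^k$ and $k$ is large, the probability of failure is at most $\exp(-(3/2)^k)$. For $k2^k\le s\le s_0$ we also have $\vis(\rho)=(1+o(1))\sqrt{s/s_0}$ with high probability.
\end{theorem}

\begin{corollary}\label{c:part}
Let $\alpha=\log_52$, $k_0=\alpha N+\log_5(\alpha N\log N)$, and fix $\delta>0$. With probability tending to $1$ as $N\to\infty$, a uniform pure state of $N$ qubits has the following properties. Every group of $k\le k_0-\delta$ qubits is local. Every group of $k\ge k_0+\delta$ qubits is nonlocal. Every group of $k\le N/2-C$ qubits has positive partial transpose across each of its bipartitions.
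\end{corollary}

For general $d$ and a finite list $\mathcal M$ of POVMs on $\C^d$, let $\gamma(\mathcal M)$ be the least $\gamma$ for which there is a random pair $(r,X)$, consisting of a rule and a traceless self-adjoint matrix with $\|X\|_2\le\gamma$, such that
\begin{equation}\label{gamma}
\E\big[r(a|M)(\Id+X)\big]=M_a\qquad\text{for all }M\in\mathcal M\text{ and all }a.
\end{equation}
Put $\gamma_d=\sup_{\mathcal M}\gamma(\mathcal M)$ and $b_d=(d+\gamma_d^2)/d^2$.

\begin{theorem}\label{t:qudit}
We have $d<b_d<\infty$ for all $d\ge2$, and $b_2=5/2$. Fix $d$ and $0<b<b_d<b'$. With high probability, uniformly in $s\ge1$, a state of $k$ qudits with law $\mu_{d^k,s}$ satisfies
\[ \min\big(1,\sqrt{s/b'^{\,k}}\big)\le\vis(\rho)\le\sqrt{s/b^k}. \]
The same holds if $\vis$ and $b_d$ are both defined using projective measurements only.
\end{theorem}

\subsection{Outline of the argument}\label{s:out}
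Until Section \ref{s:qudit} we take $d=2$. Let $\sigma_P$, $P\in\{0,1,2,3\}^k$, be the Pauli strings, and let $|P|$ be the number of nonzero letters of $P$. Let $g=(g_P)$ be a standard Gaussian vector in $(\R^4)^{\otimes k}$, so that we may take $G=n^{-1/2}\sum_{P\ne0}g_P\sigma_P$. The Gaussian model of the state is
\[ \Gamma_\beta=\Id/n+\beta\,10^{-k/2}G,\qquad \tr(\Gamma_\beta\sigma_P)=\beta\,5^{-k/2}g_P\quad(P\ne0). \]

\begin{proposition}\label{p:gauss}
Fix $\e\in(0,1)$. With high probability,
\begin{enumerate}
\item[(i)] $\Gamma_\beta$ is a local state for $\beta=(1-\e)\sqrt{k\log k}$;
\item[(ii)] $\Gamma_\beta$ is nonlocal for projective measurements for $\beta=(1+\e)\sqrt{k\log k}$.
\end{enumerate}
\end{proposition}

For $x=(x_1,\dots,x_k)$ with each $x_i$ in the unit ball of $\R^3$, define
\[ v(x)=\bigotimes_i\frac{(1,2x_i)}{\sqrt5},\qquad\xi(x)=\langle g,v(x)\rangle. \]
On $\Omega$ the field $\xi$ has variance $1$. With $\kappa(t)=(1+4t)/5$, its covariance satisfies
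\begin{equation}\label{cov}
\langle v(\la),v(\la')\rangle=\prod_i\kappa(\la_i\cdot\la_i'),\qquad|\langle v(\la),v(\la')\rangle|\le e^{-|\la-\la'|^2/10}.
\end{equation}

Here is the heuristic picture. The field has about $k^ke^{-u^2/2}$ peaks of height $u$. A hidden variable drawn from these peaks reproduces $\Gamma_u$, up to an error carried by higher spherical harmonics. Since response functions with jumps have just under half a derivative in $L^2$, the error can be corrected when there are more than $k^{k/2}$ peaks. Conversely, a local model of $\Gamma_\beta$ must often use strategies close to peaks of height about $\beta$ or more. These can be detected by a high-pass filter whose quantum expectation is zero. The detectors of different peaks do not interfere when there are fewer than $k^{k/2}$ of them. The two conditions meet at $u^2=k\log k$.

\section{Proof that $s_0$ is a threshold}\label{s:red}

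We deduce Theorem \ref{t:main} from Proposition \ref{p:gauss} and Theorem \ref{t:qudit}. Let $K$ be the set of local states, in either variant. For $\beta=\sqrt{k\log k}$ we have $\Gamma_\beta-\Id/n=G/(n\sqrt{s_0})$. Thus Proposition \ref{p:gauss} says that $\|G\|_K/(n\sqrt{s_0})\to1$ in probability. This function of $G$ has Lipschitz constant at most $(n^2r_0^2s_0)^{-1/2}$, and
\[ n^2r_0^2s_0=(5/3)^k/(k\log k). \]
By Gaussian concentration its expectation also tends to $1$.

Let $s\ge k2^k$. Proposition \ref{p:asy}(i) gives $\E\|\rho-\Id/n\|_K\sim\sqrt{s_0/s}$. The gauge of $\rho-\Id/n$ never exceeds $1/r_0$. Integrating the tail bound in Proposition \ref{p:asy}(ii), we see that its mean and median differ by at most
\[ C/(nr_0\sqrt s)+Ce^{-cs}/r_0=o(\sqrt{s_0/s}). \]
Now apply that bound with $y$ a small fixed multiple of $\sqrt{s_0/s}$. For any fixed $\e'>0$ and large $k$, the gauge lies between $(1\pm\e')\sqrt{s_0/s}$, except with probability $\exp(-(3/2)^k)$. The state is local exactly when the gauge is at most $1$, and otherwise $\vis(\rho)$ is its reciprocal. This proves the theorem for $s\ge k2^k$.

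For $s<k2^k$, the projective version of Theorem \ref{t:qudit} with $b=9/4$ gives $\vis(\rho)<1$. \qed

\section{Construction of the local model}\label{s:loc}

We prove Proposition \ref{p:gauss}(i). Every POVM is a coarse-graining of one with effects of rank one, so it suffices to consider
\[ M_a=p_a(\Id+m_a\cdot\sigma),\qquad|m_a|=1,\quad\sum_ap_a=1,\quad\sum_ap_am_a=0. \]
Zhang and Chitambar \cite{ZC} and Renner \cite{Re} showed that all qubit POVMs can be simulated at visibility $1/2$ by responses that are constant on the octants of a suitable frame. We use the following explicit model of this kind.

Choose orthonormal coordinates in $\R^3$, depending on $M$, in which $\sum_ap_am_am_a^T$ is diagonal. For $f\in\{\pm1\}^3$ put
\begin{equation}\label{q}
q_a(f)=\frac{p_a}2(1+m_a\cdot f)^2=p_a\Big(1+m_a\cdot f+\sum_{i<j}m_{ai}m_{aj}f_if_j\Big).
\end{equation}
These numbers are nonnegative and their sum over $a$ is $1$. For $\la\in S^2$ let $f(\la)$ be the vector of signs of its coordinates, and define the rule $r_\la(a|M)=q_a(f(\la))$. Since $\int f_i\la_j=\delta_{ij}/2$,
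\begin{equation}\label{half}
\int r_\la(a|M)(\Id+2\la\cdot\sigma)\,d\la=M_a .
\end{equation}
For $h\in L^2(\Omega)$ define the behavior
\[ B_h=\int_\Omega h(\la)\prod_ir_{\la_i}(a_i|M^i)\,d\la . \]
If $h\ge0$ then $B_h\succeq0$. By \eqref{half}, $B_1=\one$, and the behavior of $\Gamma_\beta$ is
\begin{equation}\label{beh}
(1-\beta5^{-k/2}g_0)\one+\beta B_\xi.
\end{equation}

We need two ways of correcting errors. The first, proved in Appendix \ref{a:rule}, says that the model has some room in degree $2$.

\begin{lemma}\label{l:room}
For every $J\ge2$ there are $\delta>0$ and rules $r^+_\la$, $\la\in S^2$, such that for all $M,a$ and every spherical harmonic $Y$ of degree $\ell\le J$,
\[ \int r_\la^+(a|M)Y(\la)\,d\la=(1+\delta1_{\ell=2})\int r_\la(a|M)Y(\la)\,d\la . \]
\end{lemma}

The second is a tensorized form of the little Grothendieck inequality. Fix $0<\nu<1/2$. Let $T$ multiply the harmonics of degree $\ell$ by $(1+\ell)^\nu$, and put $\|h\|_-=\|(T^{-1})^{\otimes k}h\|_{L^2(\Omega)}$.

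\begin{lemma}\label{l:sob}
There is $C_\nu$ such that $C_\nu^k\|h\|_-\one\pm B_h\succeq0$ for all $h\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
Fix a finite list of POVMs. The indicator of an octant belongs to the Sobolev space $H^\nu(S^2)$ because $\nu<1/2$. Hence, for the octants $O_f$ of any frame, the functions $z_f=T1_{O_f}$ lie in $L^2(S^2)$, with a common norm $L$ depending only on $\nu$. The response, as a function of $\la$, satisfies
\[ Tr_\cdot(a|M)=p_a+\sum_f(q_a(f)-p_a)z_f. \]
Let $\zeta$ be a standard Gaussian vector in the span of $1$ and of the finitely many $z_f$ that occur. Every $z$ in this span equals $\sqrt{\pi/2}\,|z|\E[\zeta\sgn\langle\zeta,z\rangle]$. Therefore $Tr_\cdot(a|M)=\sqrt{\pi/2}\,\E[\zeta\,U_\zeta(a|M)]$, where
\[ U_\zeta(a|M)=p_a\sgn\langle\zeta,1\rangle+L\sum_f(q_a(f)-p_a)\sgn\langle\zeta,z_f\rangle . \]
We have $|U_\zeta(a|M)|\le Cp_a$, and $\sum_aU_\zeta(a|M)$ does not depend on $M$. So $Cp_a\pm U_\zeta(a|M)$ are nonnegative multiples of rules. Take independent copies $\zeta_1,\dots,\zeta_k$, and average $\prod_i(Cp_{a_i}+\epsilon_iU_{\zeta_i})$ over the sign vectors $\epsilon$ with a prescribed product. This gives $C^k\one\pm\prod_iU_{\zeta_i}\succeq0$. Finally,
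\[ B_h=(\pi/2)^{k/2}\E\Big[\big\langle(T^{-1})^{\otimes k}h,\zeta_1\otimes\dots\otimes\zeta_k\big\rangle\prod_iU_{\zeta_i}\Big], \]
and the scalar product has mean square at most $\|h\|_-^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gauss}(i)]
Let $u^2=(1-\e)k\log k$ and $\nu=1/2-\e/4$. Let $\psi$ be the indicator of $(u,\infty)$ divided by its standard Gaussian measure. Expand $\psi=\sum_j\psi_jh_j$ in orthonormal Hermite polynomials. Then, for large $k$,
\[ \psi_0=1,\qquad\psi_1\ge u,\qquad\sum_j\psi_j^2\le Ck\,k^{(1-\e)k/2},\qquad|\psi_j|\le2k^j. \]
The last bound follows from H\"older's inequality and \eqref{hyp} with $p=k^2$.

The field $h_j(\xi)$ has covariance $\prod_i\kappa(\la_i\cdot\la'_i)^j$. Expand $\kappa^j=\sum_{\ell\le j}w_{j\ell}P_\ell$ in Legendre polynomials. Powers of $t$ have nonnegative Legendre coefficients, so $w_{j\ell}\ge0$ and $w_{j2}>0$ for $j\ge2$. Also $\sum_\ell w_{j\ell}=1$ and $w_{j\ell}\le(\ell+\frac12)\int_{-1}^1|\kappa|^j\le C(\ell+1)/j$.

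\emph{High orders.} Splitting the sum at $\ell=\sqrt j$, we get
\[ \E\|h_j(\xi)\|_-^2=\Big(\sum_\ell w_{j\ell}(1+\ell)^{-2\nu}\Big)^k\le(Cj^{-\nu})^k. \]
Let $h=\sum_{j>J}\psi_jh_j(\xi)$. Different chaoses are orthogonal. Treating $j\le k/\log k$ and $j>k/\log k$ separately gives
\[ \E\|h\|_-^2\le4k\,(Ce^2J^{-\nu})^k+Ck\,k^{-\e k/4}(C\log k)^{k}. \]
Fix $J$, independent of $k$, so that the right side is at most $(2C_\nu)^{-2k}$ for large $k$. By Markov's inequality and Lemma \ref{l:sob}, with high probability $k^{-1}\one-B_h\succeq0$.

\emph{Orders $2\le j\le J$.} Define $B^+$ like $B$, using the rules of Lemma \ref{l:room}. Let $S$ divide the harmonics of degree $2$ by $1+\delta$ and leave the others unchanged. Put $H_j=S^{\otimes k}h_j(\xi)$. As $h_j(\xi)$ has degree at most $J$ in each variable, $B_{h_j(\xi)}=B^+_{H_j}$. At every point, $H_j$ belongs to the $j$th chaos and has variance $\theta_j^k$, where
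\[ \theta_j=1-w_{j2}\big(1-(1+\delta)^{-2}\big)<1. \]
By Bernstein's inequality for trigonometric polynomials, $\sup|H_j|$ is at most twice its maximum over a product of $1/(2Jk)$-nets. This product has $e^{O(k\log k)}$ points. So \eqref{hyp} with $p=k^2$ gives $\E\sup|\psi_jH_j|\le Ck^{2j}\theta_j^{k/2}$. With high probability the function $k^{-1}-\sum_{j=2}^J\psi_jH_j$ is therefore nonnegative. Since $B_1^+=\one$, it follows that
\[ k^{-1}\one-\sum_{j=2}^J\psi_jB_{h_j(\xi)}\succeq0. \]

Adding the two corrections to $B_{\psi(\xi)}\succeq0$, we obtain $(1+2/k)\one+\psi_1B_\xi\succeq0$. For $\beta=(1-\e)\sqrt{k\log k}$ we have $\beta/\psi_1\le\sqrt{1-\e}$, so with high probability the behavior \eqref{beh} is $\succeq0$. Finally, the operator norm of $G$ is $O(\sqrt n)$ with high probability, and $\beta5^{-k/2}=o(1/n)$. Hence $\Gamma_\beta$ is a state.
\end{proof}

\section{Construction of the Bell inequality}\label{s:bell}

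We prove Proposition \ref{p:gauss}(ii). Throughout this section $k$ is large and
\[ u^2=(1+\e)k\log k,\qquad\eta=\e/4,\qquad D=\lceil k^{1/2-\eta}\rceil,\qquad R=\log k,\qquad p=k^5. \]
A \emph{strategy} for one observer is a measurable function $r:S^2\to[-1,1]$, where $r(y)$ is the mean outcome declared for the observable $y\cdot\sigma$. The vector $x(r)=2\int r(y)\,y\,dy$ lies in the unit ball. For a tuple $\mathbf r$ of $k$ strategies put $x(\mathbf r)=(x(r_1),\dots,x(r_k))$. Our Bell functional will be $\xi(x(\mathbf r))$ minus a penalty.

A union bound over a product of $1/(2k)$-nets of $S^3$ shows that, with high probability,
\begin{equation}\label{inj}
|\langle g,z_1\otimes\dots\otimes z_k\rangle|\le C_0u\prod_i|z_i|\qquad\text{for all }z_i\in\R^4.
\end{equation}

\subsection{A weight on the peaks}
Let $B(x,t)=\{\la\in\Omega:|\la-x|\le t\}$. Define
\[ A=\frac{e^{u^2}}{(2k\log k)^k},\qquad\omega(\la)=\frac{e^{u\xi(\la)}}{A+\int_{B(\la,R)}e^{u\xi}},\qquad\Lambda=\frac{e^{u^2/2}}A=k^{(1-\e)k/2}(2\log k)^k. \]
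Note that $A\ge1$ and $\E\omega(\la)\le\Lambda$. The denominator ensures that a ball of radius $R/2$ has $\omega$-mass at most $1$. The number $\Lambda$ plays the role of the number of peaks.

\begin{lemma}\label{l:mass}
Assume \eqref{inj}. If $x$ is a $k$-tuple of points of the unit ball with $\xi(x)\ge(1+\eta)u$, then
\[ \sum_i(1-|x_i|^2)\le C\qquad\text{and}\qquad\int_{B(x,2\log^3k)}\omega\ge e^{-Ck/\log k}. \]
\end{lemma}

\begin{proof}
By \eqref{inj}, $|v(x)|^2=\prod_i(1-\frac45(1-|x_i|^2))\ge C_0^{-2}$. This is the first assertion.

Let $a=1/(k\log k)$. Choose $\la_1,\dots,\la_k$ independently, with $\la_i$ uniform on the cap of measure $a$ centered at $\pm x_i/|x_i|$, where the signs have probabilities $(1\pm|x_i|)/2$. (If $x_i=0$, use any axis.) Then $\la$ has density at most $a^{-k}$ and mean $(1-a)x$. By multilinearity and \eqref{inj}, the mean of $\xi(\la)$ is
\[ \xi((1-a)x)\ge\xi(x)-C_0uka\ge(1+\eta/2)u. \]
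Since $\xi\le C_0u$, the event $\xi(\la)\ge u$ has probability at least $c$. The mean of $|\la-x|^2$ is bounded, so $\la\in B(x,R)$ with probability $1-o(1)$. Writing $V_j=\int_{B(x,jR)}e^{u\xi}$, we conclude that $V_1\ge ca^ke^{u^2}\ge A$.

On the other hand $V_j\le e^{C_0u^2}$ for all $j$. Hence some $j\le\lceil\log^2k\rceil$ has $V_{j+1}\le e^{Ck/\log k}V_j$. On $B(x,jR)$ the denominator of $\omega$ is at most $2V_{j+1}$, so this ball has mass at least $V_j/(2V_{j+1})$.
\end{proof}

\begin{lemma}\label{l:mom}
For every bounded deterministic $\Phi\ge0$ on $\Omega$,
\[ \Big\|\int\Phi\,\omega\Big\|_p\le2\Big(\Lambda\int\Phi+p\sup\Phi\Big). \]
\end{lemma}

\begin{proof}
Write the $p$th power as an integral over points $\la^1,\dots,\la^p$. Going through them in order, call a point \emph{new} if it is at distance more than $R/2$ from all earlier new points. Fix the set $I$ of indices of new points. Every other point lies in a union of at most $p$ balls of radius $R/2$ about new points, so integrating it out costs at most $p\sup\Phi$. For the new points use $\omega\le e^{u\xi}/A$. By \eqref{cov},
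\[ \E\prod_{i\in I}\frac{e^{u\xi(\la^i)}}A\le\Lambda^{|I|}\exp\big(p^2u^2e^{-R^2/40}\big)\le2\Lambda^{|I|}. \]
Summing over $I$ proves the lemma.
\end{proof}

The next lemma exhibits cancellation between the peaks. The separation of large and small values is in the spirit of Kahn and Szemer\'edi \cite{FKS}.

\begin{lemma}\label{l:cancel}
Let $\tau>0$. Let $\Phi$ be a bounded deterministic function on $\Omega$ with $\Phi\ge-\tau$ and $\Lambda\int\Phi^2\le\tau^2$. Suppose that $\Phi$ is orthogonal to all polynomials having degree less than $D$ in each $\la_i$. Then, uniformly in $\Phi$ and $\tau$,
\[ \Big\|\int\min(\Phi,\tau)\,\omega\Big\|_p\le e^{o(k)}\tau . \]
\end{lemma}

\begin{proof}
Let $\pi_\la$ be the sub-probability measure on $B(\la,R)$ with density $e^{u\xi}/(A+\int_{B(\la,R)}e^{u\xi})$. Differentiation in $g$ gives
\[ \nabla\omega(\la)=u\,\omega(\la)\Big(v(\la)-\int v\,d\pi_\la\Big), \]
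and the density of $\pi_\la$ obeys the same rule. Differentiating a term that contains $i$ copies of $\pi_\la$ thus produces $2(i+1)$ terms, each with at most $i+1$ copies. By induction,
\begin{equation}\label{der}
\nabla^j\omega(\la)\in(2u)^jj!\,\omega(\la)\,\operatorname{conv}\{\pm v(\la^1)\otimes\dots\otimes v(\la^j):\la^i\in B(\la,R)\}.
\end{equation}
Factors of size $e^{O(D\log^2k)}$ are $e^{o(k)}$. Put $\Phi'=\min(\Phi,\tau)$ and $Y=\int\Phi'\omega$. Note that $|\Phi'|\le\min(\tau,|\Phi|)$ and $0\le\Phi-\Phi'\le\Phi^2/\tau$.

\emph{Low chaoses.} The map $\la\mapsto\E\nabla^j\omega(\la)$ is equivariant under $SO(3)^k$. Its values lie in a representation in which each factor acts with spin at most $j$. Hence its coordinates are polynomials of degree at most $j$ in each $\la_i$. It follows that $\int\Phi\,\omega_{<D}=0$, so $Y_{<D}=-\int(\Phi-\Phi')\omega_{<D}$. By \eqref{hyp} and \eqref{der}, $\|\omega_{<D}(\la)\|_p\le e^{o(k)}\Lambda$. Therefore
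\[ \|Y_{<D}\|_p\le e^{o(k)}\Lambda\tau^{-1}\int\Phi^2\le e^{o(k)}\tau. \]

\emph{High chaoses.} Let $Q(\la,\la')=\exp(-D|\la-\la'|^2/20)$. From \eqref{cov}, \eqref{der} and the inequality $(t-2R)_+^2\ge t^2/2-4R^2$ we get
\[ |\langle\nabla^D\omega(\la),\nabla^D\omega(\la')\rangle|\le e^{o(k)}\omega(\la)\omega(\la')Q(\la,\la'). \]
Using $2|\Phi'(\la)\Phi'(\la')|\le\Phi'(\la)^2+\Phi'(\la')^2$, we deduce that
\[ |\nabla^DY|^2\le e^{o(k)}\Big(\int\Phi'^2\omega\Big)\sup_\la\int Q(\la,\cdot)\,\omega . \]
By Lemma \ref{l:mom}, the first integral has $L^p$ norm at most $4p\tau^2$. Since $\Lambda\int Q(\la,\cdot)\le\Lambda(5/D)^k\le1$, the second has $L^p$ norm at most $4p$ for each fixed $\la$. Moving every $\la_i$ by at most $1/(Dk)$ changes $Q$ by a factor at most $2$. So a net of size $e^{O(k\log k)}$ shows that the supremum has $L^p$ norm at most $Cp$. By H\"older's inequality $\|\,|\nabla^DY|\,\|_p\le e^{o(k)}\tau$, and \eqref{poinc} finishes the proof.
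\end{proof}

\subsection{The penalty}
The following filter is constructed in Appendix \ref{a:filter}.

\begin{lemma}\label{l:filter}
There is a linear map $r\mapsto\phi_r$, which multiplies the harmonics of each degree by a scalar and kills the degrees less than $D$ or greater than $k$, such that every strategy satisfies
\[ |\phi_r|\le1,\qquad\int\phi_r^2\le\frac CD,\qquad1-\phi_r(\la)\le Ck^{-\eta/2}\Big(1+\sqrt{k(1-x(r)\cdot\la)}\Big). \]
\end{lemma}

For $2^{-k}\le\delta\le1/3$, the indicator of a vertex of $\{\pm1\}^k$ can be approximated uniformly within $\delta$ by a polynomial of degree $O(\sqrt{k\log(1/\delta)})$ \cite{BCWZ}. So there is $c_0>0$ such that, with $\tau=e^{-c_0k}$, degree $\eta k$ suffices for error $\tau^2$. Multiply the approximation at the vertex $z$ by the parity function $\epsilon\mapsto\prod_iz_i\epsilon_i$. The error bound is unchanged, and in the multilinear expansion all monomials now have degree at least $(1-\eta)k$.

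Sum these functions over the $e^{o(k)}$ vertices with at most $k^{1-\eta/3}$ negative coordinates. We obtain a multilinear polynomial $F$ which is within $\tau$ of the indicator of this Hamming ball at every vertex, and whose monomials all have degree at least $(1-\eta)k$. Define
\[ \Phi_{\mathbf r}(\la)=F\big(\phi_{r_1}(\la_1),\dots,\phi_{r_k}(\la_k)\big),\qquad Z(\mathbf r)=\int\Phi_{\mathbf r}\,\omega . \]

\begin{lemma}\label{l:Z}
With high probability, every tuple of strategies has $Z(\mathbf r)\ge-\sqrt\tau$, and every tuple with $\xi(x(\mathbf r))\ge(1+\eta)u$ has $Z(\mathbf r)\ge e^{-C_1k/\log k}$.
\end{lemma}

\begin{proof}
We have $-\tau\le\Phi_{\mathbf r}\le2$. Each $\phi_{r_i}$ is orthogonal to the polynomials of degree less than $D$, and $F$ has no constant term. So $\Phi_{\mathbf r}$ has the orthogonality property required in Lemma \ref{l:cancel}. Distinct monomials in the $\phi_{r_i}$ are orthogonal, and the squares of the coefficients of $F$ sum to at most $4$. Hence
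\begin{equation}\label{key}
\Lambda\int\Phi_{\mathbf r}^2\le4\Lambda(C/D)^{(1-\eta)k}\le k^{-\e k/8}(C\log k)^k\le\tau^2 ,
\end{equation}
and Lemma \ref{l:cancel} applies to each fixed $\mathbf r$.

The tuples $(\phi_{r_i})_i$ lie in the unit ball, for the uniform norm, of a space of dimension at most $k(k+1)^2$. They therefore contain an $e^{-k^2}$-net with at most $e^{Cp}$ elements. Passing to the net changes $\Phi_{\mathbf r}$ by at most $2ke^{-k^2}$, while $\int\omega\le e^{C_0u^2}$ under \eqref{inj}. Thus, with high probability,
\[ \sup_{\mathbf r}\Big|\int\min(\Phi_{\mathbf r},\tau)\,\omega\Big|\le\sqrt\tau. \]
On this event every $\mathbf r$ satisfies
\begin{equation}\label{Zlow}
Z(\mathbf r)\ge\int(\Phi_{\mathbf r}-\tau)_+\,\omega-\sqrt\tau .
\end{equation}
This proves the first assertion.

Now suppose that $x=x(\mathbf r)$ has $\xi(x)\ge(1+\eta)u$, and let $\la\in B(x,2\log^3k)$. We have $2(1-x_i\cdot\la_i)=|\la_i-x_i|^2+1-|x_i|^2$, so Lemma \ref{l:mass} gives $\sum_i(1-x_i\cdot\la_i)\le C\log^6k$. By Lemma \ref{l:filter} and the Cauchy--Schwarz inequality,
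\[ \sum_i\big(1-\phi_{r_i}(\la_i)\big)\le Ck^{1-\eta/2}\log^3k=o(k^{1-\eta/3}). \]
The number $\Phi_{\mathbf r}(\la)$ is the average of $F$ over independent signs with means $\phi_{r_i}(\la_i)$. By Markov's inequality these signs fall in the Hamming ball with probability $1-o(1)$. So $\Phi_{\mathbf r}\ge1/2$ on $B(x,2\log^3k)$. Now use \eqref{Zlow} and Lemma \ref{l:mass}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:gauss}(ii)]
By \eqref{inj} and Lemma \ref{l:Z}, with high probability all tuples of strategies satisfy
\begin{equation}\label{Bell}
\xi(x(\mathbf r))-C_0u\,e^{C_1k/\log k}Z(\mathbf r)\le(1+\eta)u+1 .
\end{equation}
The left side is affine in each $r_i$. Partition $S^2$ into finitely many cells and choose a direction in each. Let $r_i(y)$ be the outcome of observer $i$ for the direction chosen in the cell of $y$. Then \eqref{Bell} becomes a Bell inequality for finitely many projective measurements.

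As the mesh of the partition tends to $0$, the quantum value of this inequality tends to the value obtained by substituting the observable $y\cdot\sigma$ for $r_i(y)$. This substitution sends $\phi_{r_i}$ to $0$, because the filter kills degree $1$. So the penalty contributes nothing. It sends $x(r_i)$ to $\frac23\sigma$. The limiting value in $\Gamma_\beta$ is therefore
\[ 5^{-k/2}g_0+\beta\,5^{-k}\sum_{P\ne0}(4/3)^{|P|}g_P^2 . \]
The sum has mean $5^k-1$ and variance at most $2(19/3)^k$. With high probability the value is thus $(1+o(1))\beta$. For $\beta=(1+\e)\sqrt{k\log k}=\sqrt{1+\e}\,u$ this violates \eqref{Bell}, since $\sqrt{1+\e}>1+\eta$.
\end{proof}

\section{Extension to qudits and to small environments}\label{s:qudit}

We prove Theorem \ref{t:qudit}. The argument applies equally to all POVMs and to projective measurements. Let $E_0=\Id,E_1,\dots,E_{d^2-1}$ be orthogonal self-adjoint matrices with $\tr E_j^2=d$. For $j\ge1$, tracelessness gives $\|E_j\|_{op}^2\le d-1$. Write $E_P$ for their tensor products, $t_P=\tr\rho E_P$, and $b(\gamma)=(d+\gamma^2)/d^2$.

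\subsection{The one-particle constant}
Choose $j\ge1$ and a sign uniformly at random. Then $X=\pm(d^2-1)\sqrt d\,E_j$ and $r(a|M)=d^{-1}\tr M_a(\Id\pm E_j/\sqrt d)$ satisfy \eqref{gamma}. So $\gamma_d<\infty$.

For measurement in an orthonormal basis $(e_a)$, pair \eqref{gamma} with $|e_a\rangle\langle e_a|-\Id/d$ and sum over $a$. This gives $d-1\le\E\max_a\langle e_a|X|e_a\rangle$. Let the list of bases equidistribute. We get $d-1\le\gamma_d\max\ell(X)$, where $\ell(X)$ is the Haar average of $\max_a\langle e_a|X|e_a\rangle$ and the maximum is over traceless $X$ with $\|X\|_2=1$.

The numbers $\langle e_a|X|e_a\rangle$ sum to zero. So their maximum is at most $\sqrt{(d-1)S/d}$, where $S$ is the sum of their squares. The Haar average of $S$ is $1/(d+1)$, and $S$ is not constant, since it equals $1$ in an eigenbasis. Hence $\ell(X)^2<(d-1)/(d(d+1))$. This gives $\gamma_d^2>d^3-d$, that is, $b_d>d$.

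For $d=2$ we have $\ell(X)=1/\sqrt8$, so $\gamma_2^2\ge8$. Equality holds by \eqref{half}, and $b_2=5/2$.

\subsection{Two estimates}
For fixed $\gamma>0$ put
\[ L_\gamma=\sup\Big|\tr\Big[(\rho-\Id/n)\bigotimes_i(\Id+X_i)\Big]\Big|,\qquad\Sigma_\gamma=\sum_{P\ne0}w^{|P|}t_P^2,\qquad w=\frac{\gamma^2}{d(d^2-1)}. \]
The supremum is over traceless self-adjoint $X_i$ with $\|X_i\|_2\le\gamma$. We claim that with high probability, uniformly in $s\ge1$,
\begin{equation}\label{two}
L_\gamma\le k^3\sqrt{b(\gamma)^k/s},\qquad\Sigma_\gamma\ge b(\gamma)^k/(2s).
\end{equation}

First, $\tr W=(1+o(1))ns$ with high probability. The matrix $H=\bigotimes_i(\Id+X_i)-\Id$ is traceless, with $\|H\|_2\le n\,b(\gamma)^{k/2}$. The expression defining $L_\gamma$ is affine in each $X_i$, so its supremum is at most twice its maximum over a product of $\gamma/(2k)$-nets. Now \eqref{bern} with $y=k^2$ gives the first estimate.

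The variables $\tr WE_P$, $P\ne0$, are centered and uncorrelated, with variance $ns$. The joint cumulant with indices $P,P,P',P'$ is $s$ times a sum of six traces of products of $E_P,E_P,E_{P'},E_{P'}$. It is therefore at most $6ns(d-1)^k$ in modulus. The mean of $\sum_{P\ne0}w^{|P|}(\tr WE_P)^2$ is $ns(n\,b(\gamma)^k-1)$. Its variance divided by the square of its mean is at most
\[ \frac{2\sum_{P\ne0}w^{2|P|}}{(\sum_{P\ne0}w^{|P|})^2}+6(1-1/d)^k=o(1). \]
Chebyshev's inequality gives the second estimate.

\subsection{Locality}
Choose $\gamma>\gamma_d$ with $b(\gamma)<b'$. Given a finite list of measurements, take independent pairs $(r_i,X_i)$ satisfying \eqref{gamma}. The behavior of $\rho_t=t\rho+(1-t)\Id/n$ equals
\[ \E\Big[\tr\Big(\rho_t\bigotimes_i(\Id+X_i)\Big)\prod_ir_i(a_i|M^i)\Big]. \]
The trace is nonnegative when $tL_\gamma\le1$. With \eqref{two}, this proves the lower bound on $\vis(\rho)$.

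\subsection{Nonlocality}
Choose $0<\gamma<\gamma_d$ with $b(\gamma)>b$, and a finite list with $\gamma(\mathcal M)>\gamma$. The array $(M_a)_{M,a}$ lies outside the closed convex cone generated by the arrays $(r(a|M)(\Id+X))_{M,a}$ with $\|X\|_2\le\gamma$. Separation gives self-adjoint matrices $F_{M,a}$ such that $\sum\tr F_{M,a}M_a<0$ and, for every rule $r$,
\begin{equation}\label{cone}
\tr\Pi(r)\ge\gamma\|\Pi_0(r)\|_2.
\end{equation}
Here $\Pi(r)=\sum r(a|M)F_{M,a}$, and $\Pi_0(r)$ is its traceless part. After adding a small positive multiple of $\Id$ to each $F_{M,a}$, we may assume that $\tr\Pi(r)>0$ for all $r$.

The linear map $\Theta:H\mapsto\sum\tr(HM_a)F_{M,a}$ has negative trace. Averaging over simultaneous unitary conjugates of the $M$ and the $F_{M,a}$ preserves all these properties. By Carath\'eodory's theorem, finitely many conjugates suffice to make $\Theta$ unitarily covariant. After rescaling, $\Theta(\Id)=\Id$ and $\Theta(E_j)=-\theta E_j$ for $j\ge1$, with $\theta>1/(d^2-1)$.

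By \eqref{cone} and the definition of $L_\gamma$, all tuples of rules satisfy the Bell inequality
\[ \tr\Big[(\rho-\Id/n)\bigotimes_i\big(\tr\Pi(r_i)\,\Id-\gamma^2\Pi_0(r_i)\big)\Big]\le L_\gamma\prod_i\tr\Pi(r_i). \]
In the state $\rho_t$, the right side has value $L_\gamma$ and the left side has value
\[ t\sum_{P\ne0}(\gamma^2\theta/d)^{|P|}t_P^2\ge t\,\Sigma_\gamma. \]
Hence $\vis(\rho)\le L_\gamma/\Sigma_\gamma$, and \eqref{two} completes the proof. \qed

\section{Consequences and further remarks}\label{s:misc}

\subsection{Proof of Corollary \ref{c:part}}
A group of $k$ qubits has law $\mu_{2^k,s}$ with $s=2^{N-k}$. If $k-k_0$ is bounded, then
\[ s/s_0=2^N5^{-k}k\log k\sim5^{k_0-k}. \]
Apply Theorem \ref{t:main} with $k=\lfloor k_0-\delta\rfloor$ and with $k=\lceil k_0+\delta\rceil$. The failure probability allows a union bound over all groups. Marginals of local states are local, which takes care of the other sizes.

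For the last assertion, fix a bipartition and denote the partial transpose by ${}^\Gamma$. For a unit vector $z$, the matrix $H=(|z\rangle\langle z|)^\Gamma$ has $\|H\|_2=1$. Use \eqref{bern} with $y=cs$ on a $1/4$-net with at most $9^{2n}$ points. If $s\ge Cn$, we get $\|W^\Gamma-s\Id\|_{op}\le s/2$ except with probability $e^{-cs/2}$. The condition $s\ge Cn$ holds for $k\le N/2-C$, and then $s\ge2^{N/2}$. There are at most $3^N$ choices of a group with a bipartition. \qed

\subsection{Random pure states vs the GHZ state}
For $s=1$, Theorem \ref{t:qudit} says that a random pure state of $k$ qubits has critical visibility $(2/5)^{k/2+o(k)}$. For the GHZ state, \.Zukowski's inequality \cite{Zu} gives an upper bound of order $(2/\pi)^k$. For projective measurements this order is attained, as we now check.

The GHZ state is a separable state plus an operator whose only nonzero correlators are $\operatorname{Re}\prod_iz_i$, where $z_i\in\C$ is the equatorial part of the $i$th direction. Let $\theta_1,\dots,\theta_k$ be angles, and let observer $i$ answer with mean $|z_i|\sgn\cos(\theta_i-\arg z_i)$. The density $1-t+t(\pi/2)^k\cos\sum_i\theta_i$ reproduces the white noise together with these correlators. It is nonnegative for $t\le\frac12(2/\pi)^k$.

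Since $\sqrt{2/5}=0.6324\ldots$ and $2/\pi=0.6366\ldots$, the critical visibility of a typical pure state is exponentially smaller than that of the GHZ state, for projective measurements.

\subsection{What remains open}
Theorem \ref{t:qudit} shows that for $N$ qudits the critical fraction of particles is $\log d/\log(d\,b_d)$, which is always less than $1/2$. We have not computed $b_d$ for $d\ge3$, nor the subexponential factors in that case. For qubits, we have proved $\vis(\rho)\sim\sqrt{s/s_0}$ only when $k2^k\le s\le s_0$. Finally, all our statements concern one copy of the state and one measurement per observer. Local filtering or joint measurements on several copies could move the threshold.

\end{document}
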